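# Three Quarters of the Maximin Share under Lower and Upper Quotas

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the allocation of indivisible items to $n$ agents with additive valuations when the size of every bundle must lie between a common lower quota and a common upper quota. Maximin shares (MMS) are defined with respect to the same quotas. For goods, we show that a $\left(\frac34+\frac1{8n}\right)$-MMS allocation always exists and can be computed in polynomial time. This improves the ratio $\frac{2n}{3n-1}$ of Kinoshita and Igarashi for every $n\ge2$, and raises the guarantee valid for all $n$ from $2/3$ to $3/4$. For chores, we compute a $\frac43$-MMS allocation in polynomial time, which improves their ratio $\frac{3n-1}{2n}$ for every $n\ge4$. Both results concern a single category of items.

## 1 Introduction

The *maximin share* (MMS) of Budish [7] measures what an agent may claim when indivisible items are divided among $n$ agents. It is the largest value that all $n$ bundles of some partition attain for her. These claims cannot always be met together [17], so one asks which fraction of them can be guaranteed.

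Often the number of items per agent is restricted as well. A reviewer's load, a student's course list and a project team all have a smallest and a largest admissible size. Hummel and Hetland [15] obtained $2/3$ of the MMS under an upper quota. Kinoshita and Igarashi [16] added a lower quota and obtained $\frac{2n}{3n-1}$, which tends to $2/3$. Without quotas, $3/4$ has been known for years [10, 11]. We show that it remains attainable under any lower and upper quota.

### 1.1 Our Contribution

For $n$ agents with additive valuations over one category of goods, we compute a $\left(\frac34+\frac1{8n}\right)$-MMS allocation in polynomial time. To our knowledge, no constant above $2/3$ valid for all $n$ was known even with an upper quota alone, or for balanced allocations, whose bundle sizes differ by at most one. A simpler method gives the ratio $4/3$ for one category of chores.

| Items | With quotas [16] | With quotas, this paper | Without quotas | Not improvable beyond [8] |
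|---|---|---|---|---|
| Goods | $\frac{2n}{3n-1}$ | $\frac34+\frac1{8n}$ (Theorem 1) | $\frac79$ [14] | $\frac{20}{21}$ for $n=4$ |
| Chores | $\frac{3n-1}{2n}$ | $\frac43$ (Theorem 2) | $\frac{13}{11}$ [13] | $\frac{31}{30}$ for $n=4$ |

*Table 1: MMS guarantees for additive valuations and a single category.*

The algorithm for goods combines a few large goods with a run of consecutive small ones. If it fails, a surviving good separates all earlier runs into those before it and those after it. We subtract the value of this good from every good. This turns the failure into a statement about groups of large goods with no size restriction, which we refute by a potential argument.

### 1.2 Related Work

**Quota constraints.** Biswas and Barman [5] introduced MMS approximation under category-wise upper quotas. The closest works are [15, 16]. We use their reductions, and our sliding windows descend from the way they move and exchange items between bags. For identical agents and equal bundle sizes, the chores problem is $k$-partitioning, for which Babel, Kellerer and Kotov [3] gave a $4/3$-approximation.

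**Unconstrained MMS approximation.** The ratio $3/4$ is due to Ghodsi et al. [11], with simpler algorithms and proofs in [10, 2]. It was later exceeded [1], and Huang and Zhou [14] reach $7/9$. For chores, the ratio $4/3$ [4] was improved in [12, 13]. Stronger guarantees for large numbers of agents are studied in [9, 18].

**Borrowed techniques.** Pairing the first $2n$ goods in opposite order, and treating the best good separately, come from Garg and Taki [10]. Following a private partition through a run is the witness method of [12, 14]. As in [14], we prove a guarantee for each agent regardless of the others' thresholds, and then lower the thresholds of unserved agents.

## 2 Preliminaries

An *instance* $\mathcal I=(N,M,(v_i)_{i\in N},(\ell,u))$ has $n\ge1$ agents, $m$ items, additive valuations, and integer quotas with $0\le \ell n\le m\le un$. We may assume $u\le m$. All item values are non-negative in an instance *of goods*, and non-positive in an instance *of chores*. A bundle $B$ is *feasible* if $\ell\le|B|\le u$. An *allocation* is a partition of $M$ into $n$ feasible bundles, one for each agent. We write $x^+=\max\{x,0\}$.

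**Definition 1.** The *maximin share* $\mu_i$ is the maximum of $\min_j v_i(P_j)$ over all allocations $(P_j)_{j\in N}$. A maximizer is an *MMS partition* of agent $i$. An allocation $(A_i)_{i\in N}$ is *$\alpha$-MMS* if $v_i(A_i)\ge\alpha\mu_i$ for all $i$.

An instance is *ordered* if its items are listed as $g_1,\dots,g_m$ with $v_i(g_1)\ge\dots\ge v_i(g_m)$ for every $i$. For goods, the words *first*, *last*, *before* and *after* refer to this fixed list. We use two known reductions, the first of which originates in [6].

**Lemma 1** ([16, Lemma 1]; see also [15]). *From any instance one can construct in polynomial time an ordered instance with the same agents, items and quotas, such that any $\alpha$-MMS allocation of the latter can be converted in polynomial time into one of the former.*

**Lemma 2** ([16, Lemma 2], for one category). *Consider an ordered instance of goods and an integer $d\ge0$ with $m\ge dn+1$. Let*
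$$R_d=\{g_{d(n-1)+1},\dots,g_{dn+1}\}.$$
*Extend $R_d$, using the last goods, to a bundle $B$ of size $\max\{d+1,\ \ell,\ m-u(n-1)\}$. Deleting $B$ and any one agent leaves an instance with the same quotas in which no remaining agent has a smaller maximin share.*

The bundle $B$ is feasible, because $dn+1\le m\le un$. Inspecting its three possible sizes also shows that the reduction preserves the condition $m\ge n$.

## 3 Main Results

The following theorem is proved in Section 4.

**Theorem 1.** *Every single-category instance of goods with $n$ additive agents and quotas $(\ell,u)$ has a $\frac{9n}{12n-2}$-MMS allocation. A $\left(\frac34+\frac1{8n}\right)$-MMS allocation can be computed in polynomial time.*

The second ratio equals the first multiplied by $1-\frac1{36n^2}$. It exceeds $\frac{2n}{3n-1}$ exactly when $2n^2-3n-1>0$, that is, for $n\ge2$.

The counterpart for chores is proved in Appendix A.

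**Theorem 2.** *For every single-category instance of chores with additive agents and quotas $(\ell,u)$, a $\frac43$-MMS allocation exists and can be computed in polynomial time.*

## 4 A $\left(\frac34+\frac1{8n}\right)$-MMS Allocation Algorithm for Goods

### 4.1 Existing Approaches

The algorithm of [16] puts one of the first $n$ goods in each bag and adjusts the bags using the other goods. After reductions, each of those is worth less than half the acceptance threshold. An overshoot of this size leads to the constant $2/3$.

To reduce the overshoot to a third of the threshold, one must place the first $2n$ goods with care. Garg and Taki [10] do so with the help of a reduction that allocates $\{g_1,g_{2n+1}\}$. Its justification merges two bundles of an MMS partition, which an upper quota may forbid. A lower quota adds a second difficulty: only $m-\ell n$ goods are available for enlarging bundles beyond size $\ell$, and the agents may disagree on which bundles need them.

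### 4.2 Overview of Our Algorithm

Algorithm 1 receives a threshold $\tau_i\ge0$ for each agent. Agent $i$ *accepts* a set $S$ if $v_i(S)\ge\tau_i$, and *rejects* it otherwise. Agents leave when they are served.

**Preprocessing.** Steps 1 and 2 apply Lemma 2 and arrange that $3\le\ell\le u$. For the resulting quotas, put
$$p=\ell-2\ge1,\qquad r=u-2,\qquad \gamma=\frac{u-\ell}{r}\in[0,1).$$

**Head, tail and windows.** Consider a round with $t$ remaining agents. The *head* $H=\{h_1,\dots,h_{2t}\}$ consists of the first $2t$ remaining goods. The other remaining goods form the *tail* $X=\{x_1,\dots,x_T\}$. Both are indexed in order. The *surplus* is
$$E=|H|+|X|-t\ell=T-tp.$$
For integers $k\ge0$, define
$$s(k)=\min\{u-\ell,\ \lfloor E-\gamma k\rfloor^+\}.$$
Let $\bar k$ be the largest $k$ with $k+p+s(k)\le T$. The *windows* are
$$W_k=\{x_{k+1},\dots,x_{k+p+s(k)}\},\qquad 0\le k\le\bar k.$$
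Since $\gamma<1$, the index $k+p+s(k)$ grows by $0$ or $1$ when $k$ grows by $1$. Hence
$$x_T\in W_{\bar k},\qquad W_{k-1}\subseteq\{x_k\}\cup W_k\quad(1\le k\le\bar k). \tag{1}$$

**Tests.** A round scans the windows from worst to best. It tries them with the middle pair of the head and with the best good. Allocating the best good alone from the head would push $h_{2t}$ into the tail. If $h_{2t}$ might be too valuable for the tail, a second agent takes the last three goods of the head.

---

**Algorithm 1: $\mathrm{Assign}(\mathcal I,\tau)$**, for an ordered instance of goods with $m\ge n$.

1. While a remaining agent accepts the set $R_d$ of the current instance for some $d\in\{0,1,2\}$ for which it is defined, give her the bundle $B$ of Lemma 2.

2. If no agent remains, return the allocation. If $u\le2$, **fail**. If $\ell\le2$, append zero-valued dummy goods until there are $u$ goods per remaining agent, and set $\ell\leftarrow u$.

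3. While agents remain, perform a round. For $k=\bar k,\bar k-1,\dots,0$, run the following tests in order. End the round at the first success, and **fail** if there is none.

   - *Pair test $k$.* If an agent accepts $\{h_t,h_{t+1}\}\cup W_k$, give her this set. This is a **pair round**.

   - *Top test $k$*, for $k\ge1$. If an agent $j$ accepts $\{h_1\}\cup W_{k-1}$, proceed as follows.
     - If $t=1$, or no other remaining agent accepts $\Delta=\{h_{2t-2},h_{2t-1},h_{2t}\}$, give $\{h_1,x_k\}\cup W_k$ to $j$. This is a **single round**.
     - Otherwise, give $j$ the set $\{h_1,x_k\}\cup W_k$ if $s(k)<u-\ell$, and the set $\{h_1,x_T\}\cup W_{k-1}$ if $s(k)=u-\ell$. Then give $\Delta$ and the last $\ell-3$ unallocated goods to another agent who accepts $\Delta$. This is a **double round**.

4. Add any leftover goods to the bundles from Step 3 without exceeding size $u$. Delete the dummies and return the allocation.

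---

The value of $k$ at the successful test is the *index* of the round.

### 4.3 Proof of Theorem 1

We first check feasibility and show that the tail contains only small goods.

**Lemma 3.** *Algorithm 1 is well defined. If it does not fail, it returns an allocation in which every agent accepts her bundle. At the start of each round, every remaining agent $i$ has $\tau_i>0$ and values each tail good below $\tau_i/3$.*

*Proof.* Initially $E\ge0$. Whenever $E\ge0$, we have $p+s(0)\le T$, so the windows exist. A round of index $k$ allocates a bundle of size $\ell+s(k)\le u$. A double round also allocates a bundle of size $\ell$. Enough tail goods remain for that bundle, since
$$T-(p+s(k)+1)\ge(t-1)p-1\ge\ell-3.$$
Every round therefore replaces $E$ by $E-s(k)\ge0$. By (1), recipients accept their bundles.

Step 4 is possible because Step 3 starts with at most $u$ goods per agent. Step 1 preserves $m\ge n$, so an agent who survives it rejects $R_0$. Thus her threshold is positive, and every set she accepts contains at least two real goods. Dummies are used only if the original lower quota is at most two, so deleting them preserves feasibility.

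After Step 1, either $R_2$ is rejected or the tail has no real good. This gives the initial bound on tail values. Pair and double rounds remove exactly two head goods per served agent, so no good enters the tail. In a single round only $h_{2t}$ enters it. All agents who remain have then rejected $\Delta$, whose last good is $h_{2t}$. ∎

The central statement is a guarantee for each individual agent.

**Proposition 4.** *If $\tau_i\le\frac{9n}{12n-2}\,\mu_i$, then agent $i$ has been served when Algorithm 1 stops, whatever the other thresholds are.*

We prove this through Lemmas 5–10. Suppose that the algorithm fails while such an agent $i$ remains. Step 1 does not decrease her maximin share. Neither does the addition of dummies, which can be used to fill up the bundles of an MMS partition.

The failure cannot occur in Step 2. Indeed, with $t$ agents left, some bundle of her MMS partition avoids the first $t-1$ goods. If $u\le2$, this bundle is worth at most as much as $R_0$ or $R_1$. She rejects both, so $\mu_i<\tau_i$, a contradiction.

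The failure therefore occurs in a round, which we call the *final round*. All earlier rounds are *completed*. Scale $v=v_i$ so that $\tau_i=3$. Then tail goods are always worth less than $1$, and her maximin share at the start of Step 3 is at least $4-\frac2{3n}$. From now on, $\ell$ and $u$ are the quotas used in Step 3.

#### A separating good

Let $z$ be the last good of $W_0$ in the final round. A good is *high* if it is $z$ or comes before $z$, and *low* otherwise. At any time, $K$ denotes the number of high tail goods. In the final round, $K=|W_0|$.

The *block* of a completed round of index $k$ is

- $W_k$ in a pair round;
- $W_{k-1}$ in a double round with $s(k)=u-\ell$;
- $\{x_k\}\cup W_k$ in all other cases.

The block is a run of consecutive remaining goods, and all of it is allocated. Since $z$ is never allocated, the block is entirely high or entirely low. We call the round *high* or *low* accordingly.

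**Lemma 5.** *Consider a completed round of index $k$.*

1. *Every tail good allocated outside the block is low.*
2. *If the round is low, then $K\le k$.*
3. *If the round is high, then all goods of $H\cup W_k$ are high and $k<\bar k$. Moreover, $K\ge k+|W_k|+1$, unless it is a double round with $s(k)=u-\ell$.*

*Proof.* The tail goods allocated outside the block are the last remaining goods outside it. They do not include $z$, so they come after $z$. Part 2 holds because the block begins at $x_k$ or $x_{k+1}$.

In a high round, $z$ is a tail good after the block. If the block contains $W_k$, part 3 follows from this and (1). Otherwise the block is $\{x_k,\dots,x_{k+r-1}\}$. Then $x_{k+r}$ is high, and hence so is all of $W_k$. By part 1, $x_T$ is low, so again $k<\bar k$. ∎

The choice of $s(k)$ ensures that only one of the two quotas matters for the failure.

**Lemma 6.** *At least one of the following holds.*

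- **(U)** *Every high round has $s(k)=u-\ell$ at its index $k$, and the final round has $s(0)=u-\ell$.*
- **(L)** *Every low round has $s(k)=0$ at its index $k$, and the final round has $s(0)=E$.*

*Proof.* Primes denote values just after a round. We use the identity
$$\gamma(p+j)-j=(1-\gamma)(u-\ell-j). \tag{2}$$
Call a completed round *exceptional* if it is low with $s(k)>0$, or high with $s(k)<u-\ell$. If there is no such round, the claim follows from $s(0)=\min\{u-\ell,E\}$. Otherwise consider the first exceptional round.

**Case 1: it is low.** Let $k_0$ be its index and let $W$ be its window $W_{k_0}$. Let $Z$ be the set of goods that remain at the start of this round and come after all of $W$. These goods are low. Let $U$ denote the current number of tail goods outside $Z$, so that $U\ge K$. We claim that from the end of this round onward,
$$E\ge\gamma U. \tag{3}$$
Just after the round, $U'\le k_0$. Also $E'\ge\gamma k_0$, because $0<s(k_0)\le E-\gamma k_0$. So (3) holds at that time.

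Consider a later completed round of index $k$.

- Suppose that its block avoids $Z$. Then $U'\le U-|W_k|$; in a single round, the extra good in the block offsets the arrival of $h_{2t}$. By (2), $s(k)\le\gamma|W_k|$, so (3) is preserved.
- Suppose that its block meets $Z$ and $s(k)>0$. The only tail goods left outside $Z$ precede the block or equal $h_{2t}$, and so $U'\le k$. Since $E'\ge\gamma k$, (3) is preserved.
- Suppose that $s(k)=0$. Then $E'=E$, and $U'\le U$ unless this is a single round whose block lies inside $Z$.

The last possibility cannot occur. It requires $Z\ne\emptyset$, so $k_0<\bar k$ in the exceptional round. Top test $k_0+1$ failed in that round, so everyone rejected $W$ together with the best good of that time. The present $W_{k-1}$ lies in $Z$ and has at most $p+1\le|W|$ goods, and the best good has not improved. Hence top test $k$ fails now as well. This proves (3).

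If a later high round had $s(k)<u-\ell$, then Lemma 5, (3) and (2) would give
$$E-\gamma k\ge\gamma(p+s(k)+1)\ge s(k)+1,$$
contrary to the definition of $s(k)$. If the final round had $E<u-\ell$, we would get $E\ge\gamma K=\gamma(p+E)>E$. Thus (U) holds.

**Case 2: it is high.** From this round onward, the head consists of high goods. We claim that from the end of this round onward,
$$E<\gamma K+1. \tag{4}$$

- After any high round with $s(k)<u-\ell$, we have $E'<\gamma k+1$. The goods $x_1,\dots,x_{k-1}$ and $z$ stay in the tail, so $K'\ge k$. This establishes (4).
- A high round with $s(k)=u-\ell$ decreases $E$ by $\gamma r$. By Lemma 5(1), it decreases $K$ by exactly $r$, whichever of the three types it has.
- In a low round, (4) and $K\le k$ give $s(k)=0$. So $E$ is unchanged, and $K$ does not decrease.

Thus (4) persists, and all later low rounds have $s(k)=0$. In the final round $K\le r$, so the integer $E$ is at most $u-\ell$ and $s(0)=E$. Thus (L) holds. ∎

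#### A potential

If (U) holds, put $q=u$ and $\sigma=0$. Otherwise put $q=\ell$, and let $\sigma$ be the current surplus $E$. In both cases:

- a low round leaves $\sigma$ unchanged;
- a high round of index $k$ decreases $\sigma$ by $|W_k|+2-q\ge0$;
- in the final round, $\sigma=|W_0|+2-q\ge0$.

Define
$$\lambda=v(z)\in[0,1),\qquad \theta=1-\lambda,\qquad c=4-q\lambda,\qquad w(g)=(v(g)-\lambda)^+.$$
The *weight* $w$ is extended additively. It equals $v-\lambda$ on high goods and vanishes on low goods.

**Definition 2.** The *deficit* of a set $G$ is $(c-w(G))^+$. Let $D_t(S)$ be the least total deficit of a partition of $S$ into $t$ possibly empty *groups* of arbitrary sizes. The *reserve* and the *potential* at the start of a round are
$$Q=w(X)+\lambda\sigma,\qquad \Phi=D_t(H)-Q.$$

We show that $\Phi$ starts at no more than $2/3$, never increases, and ends above $2/3$.

**Lemma 7.** *At the start of Step 3, $\Phi\le2/3$.*

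*Proof.* Let $P_1,\dots,P_t$ be an MMS partition of agent $i$ at that time. Since $4-\frac2{3n}\le v(P_j)\le w(P_j)+\lambda|P_j|$, we have
$$(c-w(P_j\cap H))^+\le\frac2{3n}+w(P_j\cap X)+\lambda(|P_j|-q)^+.$$
For either choice of $q$, we have $\sum_j(|P_j|-q)^+=\sigma$. Summing over $j$ and using $t\le n$ proves the claim. ∎

The next lemma describes how deficits change when goods leave the head. Write
$$a=w(h_t)+w(h_{t+1}),\qquad \rho=c-w(h_1).$$
A group with at most one head good has deficit at least $\rho$. Inserting a good $g$ into a group of deficit $\delta$ lowers that deficit by $\min\{w(g),\delta\}$. Removing $g$ raises it by at most $w(g)$.

**Lemma 8.** *Let $\xi\ge0$, and assume $t\ge2$ in parts (a)–(c).*

**(a)** *Let $S=\{y_1,y_2,\dots\}$ be listed in order, with $|S|\ge dt+1$ for an integer $d\ge0$. Then*
$$D_{t-1}(S\setminus\{y_{d(t-1)+1},\dots,y_{dt+1}\})\le D_t(S).$$

**(b)** *If $\xi\le\min\{\rho,\ c-a\}$, then $D_{t-1}(H\setminus\{h_1\})\le D_t(H)-\xi$.*

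**(c)** *If $a\le3\theta$ and $\xi\le\min\{\rho-\theta,\ c-a\}$, then $D_{t-1}(H\setminus\{h_t,h_{t+1}\})\le D_t(H)-\xi$.*

**(d)** *If $a\le3\theta$ and $\xi<\min\{\rho-\theta,\ c-a-1\}$, then $D_t(H)>\xi+\frac23$.*

*Proof.* In each part, start from an optimal partition into $t$ groups.

(a) Some group $G$ contains at least $d+1$ of the first $dt+1$ goods. Bring each of the $d+1$ specified goods that is missing from $G$ into $G$, in exchange for a good of $G$ that precedes all the specified goods. No other group loses weight. Delete $G$, and distribute its unspecified goods arbitrarily.

(b) Delete the group $G$ containing $h_1$, and reinsert its other goods one at a time. Before each insertion, the $t-1$ groups hold at most $2t-2$ goods. If one of them has at most one good, its deficit is at least $\rho$. Otherwise all have exactly two. One of them then avoids $h_1,\dots,h_{t-1}$ and has deficit at least $c-a$.

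So each good $g$ can be inserted with a gain of at least $\min\{w(g),\xi\}$. If some reinserted good has weight at least $\xi$, we are done. Otherwise the total deficit falls by at least
$$c-w(G)+w(G\setminus\{h_1\})=\rho\ge\xi.$$

(c) Choose a group $G$ that avoids $h_1,\dots,h_{t-1}$. Let $G_0$ consist of its first two goods, or of all its goods if it has fewer. If $h_t$ or $h_{t+1}$ belongs to $G$, it belongs to $G_0$.

Take $h_t$ and $h_{t+1}$ out of any other groups containing them, and put the goods of $G_0\setminus\{h_t,h_{t+1}\}$ into distinct vacated places. No other group gains weight, and together they lose $a-w(G_0)$. Their total deficit rises by at most this amount.

Now delete $G$ and reinsert the goods of $G\setminus G_0$ one at a time. Before each insertion, the $t-1$ groups hold at most $2t-3$ goods, so one of them has at most one good. Inserting $g$ there gains at least $\min\{w(g),\rho\}$.

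If all reinserted goods have weight at most $\rho$, the net decrease is at least
$$c-w(G)+w(G\setminus G_0)-(a-w(G_0))=c-a\ge\xi.$$
Otherwise one of them has weight above $\rho\ge\theta$. Then $w(G_0)\ge2\theta$, so $a-w(G_0)\le\theta$. The net decrease is at least $\rho-\theta\ge\xi$.

(d) Choose $G$ as in (c). If $|G|\le2$ or some group is empty, then one group has deficit at least $c-a>\xi+1$.

Otherwise let $j=|G|-2\ge1$. The average group size is two, so at least $j$ groups are singletons. Each has deficit at least $\rho>\xi+\theta$. Every good of $G$ after its first two has weight at most $a/2\le\frac32\theta$. Thus $G$ has deficit at least $(1-\frac32j\theta)^+$, and
$$D_t(H)>\xi+j\theta+\left(1-\tfrac32j\theta\right)^+\ge\xi+\tfrac23.$$
The last step uses that $y+(1-\frac32y)^+$ is minimized at $y=\frac23$. ∎

To apply Lemma 8, we translate failed tests into weights. Let $W=W_k$ in a high round of index $k$, and let $W=W_0$ in the final round. Put
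$$\kappa=w(W)+\lambda(|W|+2-q)\ge0.$$
All goods of $H\cup W$ are high. Hence $\kappa=v(W)-(q-2)\lambda$, and
$$c-a-\kappa=4-v(\{h_t,h_{t+1}\}\cup W), \tag{5}$$
$$\rho-\theta-\kappa=3-v(\{h_1\}\cup W). \tag{6}$$
Also, if agent $i$ rejects a set containing $h_t$, $h_{t+1}$ and a high tail good, then $a+3\lambda<3$, that is,
$$a<3\theta. \tag{7}$$

**Lemma 9.** *No completed round increases $\Phi$.*

*Proof.* Agent $i$ survives the round. So $t\ge2$, and $t\ge3$ in a double round. We distinguish the type of the round.

**Pair rounds.** If the round is low, $Q$ is unchanged. By Lemma 8(a) with $d=1$, the deficit term does not increase.

If the round is high, $Q$ decreases by $\kappa$. By Lemma 5, $k<\bar k$, so both tests numbered $k+1$ failed. The top test and (6) give $\kappa<\rho-\theta$. The pair test, together with (1) and $v(x_{k+1})<1$, gives
$$v(\{h_t,h_{t+1}\}\cup W_k)<4,$$
so $\kappa<c-a$ by (5). The window $W_{k+1}$ contains $x_{k+2}$, which is high by Lemma 5(3). Hence (7) holds. By Lemma 8(c), the deficit term decreases by at least $\kappa$.

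**Single and double rounds.** Put $\xi=0$ if the round is low, and $\xi=\kappa+w(x_k)$ if it is high. By (1) and Lemma 5(1), the removal of tail goods and the change in $\sigma$ together decrease $Q$ by at most $\xi$. We claim that
$$D_{t-1}(H\setminus\{h_1\})\le D_t(H)-\xi. \tag{8}$$

For a low round, this is Lemma 8(a) with $d=0$. In a high round, top test $k+1$ and pair test $k$ failed. By (6) and (5), we have $\kappa<\rho-\theta$ and $\kappa<c-a-1$. Since $w(x_k)<\theta\le1$, Lemma 8(b) gives (8).

In a single round, $h_{2t}$ now moves from the head to the tail. This raises the deficit term by at most $w(h_{2t})$ and raises $Q$ by exactly $w(h_{2t})$.

In a double round, $H\setminus\{h_1\}$ has $2(t-1)+1$ goods, and its last three form $\Delta$. Apply Lemma 8(a) with $t-1$ groups and $d=2$. Removing $\Delta$ and one more group does not raise the deficit term.

In both cases $\Phi$ does not increase. ∎

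**Lemma 10.** *In the final round, $\Phi>2/3$.*

*Proof.* The high tail goods are exactly those of $W_0$, and $\sigma=|W_0|+2-q$. So $Q=\kappa$. Pair test $0$ failed, which gives $\kappa<c-a-1$ by (5), and also gives (7).

Agent $i$ also rejects $\{h_1\}\cup W_0$. For $t=1$, this is a subset of the set in pair test $0$. For $t\ge2$, we have $1+p+s(1)\le2p+E\le T$, so $\bar k\ge1$ and top test $1$ failed. Thus $\kappa<\rho-\theta$ by (6). Lemma 8(d) gives $D_t(H)>\kappa+\frac23$. ∎

Lemmas 7, 9 and 10 contradict one another. This proves Proposition 4. It remains to choose the thresholds.

*Proof of Theorem 1.* If $m<n$, all maximin shares are zero and any allocation suffices. Assume $m\ge n$, and use Lemma 1 to assume that the instance is ordered. Put
$$\alpha^*=\frac{9n}{12n-2},\qquad \beta=1-\frac1{36n^2},\qquad \alpha=\beta\alpha^*=\frac34+\frac1{8n}.$$
With $\tau_i=\alpha^*\mu_i$, Proposition 4 and Lemma 3 give the existence statement.

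For the computation, start with $\tau_i=v_i(\{g_n,\dots,g_m\})$. Some bundle of an MMS partition avoids the first $n-1$ goods, so $\tau_i\ge\mu_i$. Dealing out the goods cyclically gives feasible bundles, so $\mu_i\ge v_i(g_n)$. Hence $\tau_i\le m\mu_i$.

Run Algorithm 1. If it fails, multiply the threshold of one unserved agent by $\beta$, and restart from the original instance. By Proposition 4, this agent had $\tau_i>\alpha^*\mu_i$. So $\tau_i\ge\alpha\mu_i$ holds for all agents throughout.

An agent with $\mu_i=0$ has threshold zero and is always served. Every other threshold is lowered $O(n^2\log(2m))$ times. Thus a run succeeds after $O(n^3\log(2m))$ restarts, and its output is $\alpha$-MMS.

A run involves at most $nm$ goods, including dummies. Using prefix sums, it takes $O(n^3m)$ arithmetic operations. For rational input, all numbers have polynomial bit length. ∎

### 4.4 Tight Instances for the Algorithm

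The constant $3/4$ cannot be raised by a better analysis of Algorithm 1. We use the known tight example for the unconstrained algorithm of [2], with one zero-valued good added.

**Theorem 3.** *For every $n\ge2$, there is an instance with $n$ identical agents, $3n$ goods and quotas $(3,3)$ with the following property. For every common threshold, Algorithm 1 either fails or gives some agent at most $\frac{3n}{4n-2}$ of her maximin share.*

*Proof.* Let $v(g_j)=2n-\lceil j/2\rceil$ for $j\le2n$, let $v(g_j)=n$ for $2n<j<3n$, and let $v(g_{3n})=0$. The bundles
$$\{g_1,g_2,g_{3n}\}\quad\text{and}\quad\{g_{2+j},g_{2n+1-j},g_{2n+j}\}\quad(1\le j<n)$$
partition the goods and all have value $4n-2$. So this is the maximin share.

If the threshold is at most $3n$, then $R_2$ is accepted and Step 1 applies. For each choice of $d$, the first bundle allocated has value at most $3n$.

If the threshold exceeds $3n$, no reduction applies. Every window is a single good, and every top test has value at most $3n-1$. So only pair rounds occur, and the middle pair always has value $3n-1$. Each successful round needs one of the $n-1$ positive tail goods. Hence the algorithm fails. ∎

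## 5 Discussion

For one category of additive goods, arbitrary common quotas still allow $3/4$ of the maximin share. We do not know whether the unconstrained ratios $7/9$ for goods and $13/11$ for chores extend to all quotas and all $n$. By Theorem 3, reaching the former requires a different procedure.

Our algorithm for goods is slower than the $O(nm\log m)$ algorithm of [16], largely because of the threshold search. Explicit thresholds, like those in Appendix A, would remove that search. Our analysis also relies on a single order of all items, so it does not improve the multi-category results of [16].

## Appendix A: A $\frac43$-MMS Allocation Algorithm for Chores

Write $c_i=-v_i$ for costs and $\nu_i=-\mu_i$. By Lemma 1, we may list the chores as $e_1,\dots,e_m$ in non-increasing order of cost for all agents. Every single chore costs agent $i$ at most $\nu_i$, so the case $u\le1$ is immediate.

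If $\ell\le1$ and $u\ge2$, add zero-cost dummies until there are $nu$ chores, and set $\ell=u$. This does not increase any $\nu_i$. Delete the dummies at the end. If the original lower quota was one, then give each empty bundle a chore from a bundle with at least two. This preserves the guarantee. We may therefore assume $2\le\ell\le u$.

### A.1 Overview of Our Algorithm

**Pairs and cells.** Form the pairs $C_j=\{e_j,e_{2n+1-j}\}$ for $1\le j\le n$. Put $r=u-2$, and take a row of $n$ segments with $r$ cells each. Call the leftmost $u-\ell$ cells of each segment *optional*. Leave the leftmost $nu-m$ optional cells empty. Fill all other cells from left to right with $e_m,e_{m-1},\dots,e_{2n+1}$.

For $1\le b\le n$, let $F_b$ be the set of chores in the leftmost $br$ cells of this initial row. Then
$$2b+|F_b|=\max\{b\ell,\ m-(n-b)u\}. \tag{9}$$
Any $b$ bundles of an allocation contain at least this many chores in total.

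**Thresholds.** Let $\lambda_{i,b}$ be the largest cost for agent $i$ of a chore in $F_b$, or zero if $F_b$ is empty. Let $\Gamma_{i,b}$ be the sum of the $b$ largest numbers among $c_i(C_1),\dots,c_i(C_n)$. Agent $i$ accepts a set if it costs her at most
$$\tau_i=\max_{1\le b\le n}\left\{\lambda_{i,b}+\frac{\Gamma_{i,b}+c_i(F_b)}b\right\}.$$

**Rounds.** A *window* consists of $r$ consecutive remaining cells. In round $j=1,\dots,n$, scan the windows from right to left. Stop at the first one whose chores, together with $C_j$, are accepted by a remaining agent. Give her this set and delete the cells of the window.

Deleting $r$ consecutive cells preserves the positions of the other cells modulo $r$. So every window has exactly $u-\ell$ optional cells, and every allocated bundle is feasible. After $n$ successful rounds, all chores are allocated.

### A.2 Proof of Theorem 2

As in the case of goods, a surviving position separates the earlier windows.

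**Lemma 11.** *Every round succeeds.*

*Proof.* If $r=0$, the only window is empty, and $\tau_i\ge\Gamma_{i,1}$ proves the claim. Let $r\ge1$, and suppose that a round fails while agent $i$ remains. Let $z$ be the rightmost cell of the leftmost window in that round.

Every deleted window lies entirely on one side of $z$. Suppose that $b-1$ of them lie to its left. Together with the leftmost window of the failing round, they cover exactly the leftmost $br$ cells of the initial row. So their chores form $F_b$.

Consider one of these $b-1$ windows at the time it was chosen. Its shift by one cell to the right had been rejected by agent $i$. The shift adds at most one chore, which belongs to $F_b$. Thus the allocated bundle costs her more than $\tau_i-\lambda_{i,b}$. The last set tested in the failing round costs her more than $\tau_i$. Summing over these $b$ sets gives
$$\Gamma_{i,b}+c_i(F_b)>b(\tau_i-\lambda_{i,b}),$$
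contrary to the definition of $\tau_i$. ∎

It remains to compare the thresholds with the maximin shares.

**Lemma 12.** *For every agent $i$, we have $\tau_i\le\frac43\nu_i$.*

*Proof.* If $\nu_i=0$, all her costs vanish. Otherwise scale them so that $\nu_i=3$. Fix an MMS partition and an index $b$, and write $\lambda=\lambda_{i,b}$.

If $m>2n$, some bundle contains three of $e_1,\dots,e_{2n+1}$, so $c_i(e_{2n+1})\le1$. Thus $\lambda\le1$ in all cases. Let $L$ be the number of chores that cost more than $1$. Each bundle contains at most two of them, so $L\le2n$.

For $j\le2n$, define $y_j=c_i(e_j)-\lambda$ if $j\le\max\{n,L\}$, and $y_j=0$ otherwise. This sequence is non-negative and non-increasing, and
$$c_i(C_j)\le y_j+y_{2n+1-j}+1+\lambda\qquad(1\le j\le n).$$
Let $Y$ be the sum of the $b$ largest numbers $y_j+y_{2n+1-j}$ with $j\le n$. Then
$$\Gamma_{i,b}\le Y+b(1+\lambda). \tag{10}$$

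We claim that some $b$ bundles of the MMS partition have total $y$-value at least $Y$. If $L\le n$, take $b$ bundles that cover $e_1,\dots,e_b$.

If $L>n$, the partition splits the indices $1,\dots,L$ into $n$ sets of size at most two. Complete these sets to pairs using the other indices up to $2n$, whose $y$-values are zero. Among all pairings, pairing $j$ with $2n+1-j$ minimizes the sum of the $b$ largest pair sums. To see this, suppose that $1$ and $2n$ lie in different pairs. Pair them with each other, and pair their former partners. The two new sums lie between the two old sums and have the same total, so the sum of the $b$ largest does not increase. Repeating this on the remaining indices proves the claim.

By (9), these $b$ bundles contain at least $2b+|F_b|$ chores. Write each cost as $\lambda+(c_i(e)-\lambda)$. The second term is at least $y_j$ for $e=e_j$ with $j\le2n$, is non-positive on $F_b$, and is non-negative elsewhere. Hence
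$$3b\ge\lambda(2b+|F_b|)+Y+\bigl(c_i(F_b)-\lambda|F_b|\bigr)=Y+c_i(F_b)+2b\lambda.$$
With (10), this gives $\Gamma_{i,b}+c_i(F_b)+b\lambda\le4b$. As $b$ was arbitrary, $\tau_i\le4$. ∎

The thresholds and all rounds can be computed in polynomial time. By Lemmas 11 and 12, the algorithm returns a $\frac43$-MMS allocation, which proves Theorem 2. ∎
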